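# Sharp Gradient-Norm Minimization in Unitarily Invariant Norms under Schatten-$p$ Smoothness, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small $N$ oracle queries can make the gradient of a convex function of an $m\times n$ matrix, in every unitarily invariant norm, for $m\le n$ and $1\le N\le 2^{-16}mn$. Fix $2\le p<\infty$, $1<\kappa\le2$ and $q=p/(p-1)$, and let the gradient be $(\kappa-1)$-Hölder from Schatten-$p$ to Schatten-$q$ with constant $L$. In the exact-real oracle model, one deterministic method bounds the Schatten-$q$, Frobenius and spectral norms of its final gradient simultaneously. For every unitarily invariant target, the guarantee implied by these three bounds is minimax optimal up to a factor depending only on $p,\kappa$, even among randomized methods. For Lipschitz gradients, a Schatten-$p$ initial radius $R$ and a Schatten-$s$ target with $s\ge q$, the optimal dimension-free error is $\Theta_p(LR\,N^{-1-1/p-\min\{1-1/s,\,1/2\}})$. Thus the known rate $N^{-1-2/p}$ improves when $p>2$ and $s>q$, and the improvement stops at the Frobenius norm. For $s<q$ and $N\le m$, the dimension factor from norm conversion is unavoidable. For $p>2$, Lipschitz gradients and the spectral target, there are matrix objectives that are polynomially harder than all diagonal and all single-row objectives of the same size.

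## 1 Introduction

A matrix gradient has a whole spectrum, and different stopping tests look at different parts of it. The manuscript [1] bounds one norm of this spectrum, the dual of the smoothness norm. Its Remark 5.3 treats other Schatten targets by norm conversion and supplies no oracle lower bound for them. This section sets up the question for all unitarily invariant norms and states matching upper and lower bounds.

### 1.1 Problem, oracle model, and literature

Throughout, $1\le m\le n$, $2\le p<\infty$, $q=p/(p-1)$, $1<\kappa\le2$ and $L,R>0$. We give $\mathbb R^{m\times n}$ the trace pairing. The Schatten-$s$ norm is $\|\cdot\|_{\mathsf S_s}$, with unit ball $B_s$. For a norm $E$, the dual norm is $E^*$ and the unit ball is $B_E$.

Objectives are convex and differentiable, attain their minimum $f^*$, and satisfy

$$\|\nabla f(X)-\nabla f(Y)\|_{\mathsf S_q}\le L\|X-Y\|_{\mathsf S_p}^{\kappa-1}\qquad(X,Y\in\mathbb R^{m\times n}).\tag{1.1}$$

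Let $U$ and $E$ be unitarily invariant norms. The *radius norm* $U$ locates some minimizer $X^*$ relative to a given point $X_0$:

$$\|X_0-X^*\|_U\le R.\tag{1.2}$$

The *target norm* $E$ measures the gradient at the output. The setting of [1] is $U=\mathsf S_p$ and $E=\mathsf S_q$.

**Definition 1.1** (Exact-real query model)**.** A method knows the parameters of the class, makes at most $N$ adaptive queries at arbitrary points, and returns an arbitrary point $\widehat X$. Computation between queries is exact and free. A query returns the value and the gradient. Let $\mathrm{Err}_N(U,E)$ be the infimum of those $\varepsilon$ for which some randomized method achieves $\|\nabla f(\widehat X)\|_E\le\varepsilon$ with probability at least $1/2$ on every objective satisfying (1.1)–(1.2).

Our upper bound is deterministic and does not use function values. Our lower bound holds for every *local* oracle, meaning one that gives the same answer at $X$ for any two objectives that agree near $X$.

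Corollary 1.4 of [1] gives

$$\mathrm{Err}_N(\mathsf S_p,\mathsf S_q)=O_{p,\kappa}\big(LR^{\kappa-1}N^{-(\kappa-1+\kappa/p)}\big).\tag{1.3}$$

Pelleriti et al. [23] prove the same rate in $\ell_p$. Norm conversion keeps (1.3) for $\mathsf S_s$ targets with $s\ge q$, and multiplies it by $m^{1/s-1/q}$ for $s<q$. The lower comparison in [1] rests on an additional hard-family assumption. Like the earlier Schatten lower bounds [6, 10], it uses diagonal instances, and so it is confined to $N\lesssim m$.

### 1.2 Main results and scope

For an integer $N\ge1$, define the convex body

$$\mathcal G_N=\Big\{G:\ \|G\|_{\mathsf S_q}\le N^{-1/p},\quad \|G\|_{\mathsf S_2}\le N^{-1/2},\quad \|G\|_{\mathsf S_\infty}\le \frac{\sqrt n}{N}\Big\},\tag{1.4}$$

its support function, and its radius in a norm $E$:

$$|W|_N=\max_{G\in\mathcal G_N}\langle G,W\rangle,\qquad w_N(E)=\max_{G\in\mathcal G_N}\|G\|_E.$$

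Exchanging maxima gives $\max_{W\in B_U}|W|_N=w_N(U^*)$. Hence (1.2) implies $|X_0-X^*|_N\le Rw_N(U^*)$.

The first theorem places the final gradient in a multiple of $\mathcal G_N$. The method is not told the target norm.

**Theorem 1.2** (Simultaneous upper bound)**.** *Let $N\ge1$. Suppose that $f$ is convex, satisfies (1.1), and has a minimizer with $|X_0-X^*|_N\le\rho$ for a known $\rho>0$. A deterministic method using at most $N$ gradient queries returns $\widehat X$ with*

$$\nabla f(\widehat X)\in C_\kappa L\Big(\frac\rho N\Big)^{\kappa-1}\mathcal G_N,\qquad f(\widehat X)-f^*\le C_\kappa LN\Big(\frac\rho N\Big)^{\kappa}.\tag{1.5}$$

*The constant $C_\kappa$ depends only on $\kappa$.*

The second theorem shows that (1.5) is sharp in each unitarily invariant norm, even against a method designed for that norm.

**Theorem 1.3** (Randomized lower bound)**.** *Let $U,E$ be unitarily invariant, let $1\le N\le2^{-16}mn$, and put $\rho=Rw_N(U^*)$. There is a finitely supported distribution on convex objectives satisfying (1.1)–(1.2) such that the output of every randomized method making at most $N$ local-oracle queries satisfies, with probability at least $2/3$,*

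$$\|\nabla f(\widehat X)\|_E\ge\frac cp\,L\Big(\frac\rho N\Big)^{\kappa-1}w_N(E),\qquad f(\widehat X)-f^*\ge\frac cp\,LN\Big(\frac\rho N\Big)^\kappa.$$

*Here $c>0$ is an absolute constant.*

Together, the theorems give

$$\mathrm{Err}_N(U,E)=\Theta_{p,\kappa}\left(L\Big(\frac{R\,w_N(U^*)}{N}\Big)^{\kappa-1}w_N(E)\right)\qquad(1\le N\le2^{-16}mn).\tag{1.6}$$

For the function class of [1], the formula is explicit.

**Corollary 1.4** (Schatten targets)**.** *Let $1\le N\le2^{-16}mn$ and $\mu=\min\{m,N\}$. Up to factors depending only on $p,\kappa$,*

$$\mathrm{Err}_N(\mathsf S_p,\mathsf S_s)\asymp \frac{L}{\sqrt N}\left(\frac{R\,\mu^{1/2-1/p}}{N^{3/2}}\right)^{\kappa-1}\times\begin{cases}m^{1/s-1/q}\,\mu^{1/q-1/2},&1\le s\le q,\\ \mu^{1/s-1/2},&q\le s\le2,\\ \max\{1,N/n\}^{1/s-1/2},&2\le s\le\infty.\end{cases}\tag{1.7}$$

*For every $N\ge1$ and $q\le s\le\infty$, the dimension-free error is*

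$$\sup_{m\le n}\mathrm{Err}_N(\mathsf S_p,\mathsf S_s)=\Theta_{p,\kappa}\big(LR^{\kappa-1}N^{-(\kappa-1)(1+1/p)-\min\{1-1/s,\,1/2\}}\big).\tag{1.8}$$

For $s\le q$ and $N\le\min\{m,2^{-16}mn\}$, the conversion bound of [1] is therefore optimal, including its dimension factor. For $p>2$ and $s>q$ it is not. For example, when $\kappa=2$ and $s\ge2$, the dimension-free query count falls from $(LR/\varepsilon)^{p/(p+2)}$ to $(LR/\varepsilon)^{2p/(3p+2)}$, and no further.

**Contributions and proof mechanism.** The lower bound hides a random point of an $M$-dimensional grid, with $M=64N$, and embeds the grid in matrix space. Small singular values are pooled to store one grid coordinate. A singular value $z$ between $1$ and $\sqrt n$ stores about $z^2$ coordinates, and a larger one stores about $z\sqrt n$. These three regimes match the three inequalities in (1.4). We embed the same grid twice, once for $U$ and once for $E$. This coupling produces instances harder than diagonal ones.

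The upper bound starts from a cutting rule for the unit ball of $|\cdot|_N$ and accelerates it. It then accumulates regularizers as in [1, 14, 23]. Our regularizers are first powers of norms that change with the stage budget.

## 2 Cutting geometry and the one-stage routine

Every stage of the method halves an objective gap. We state the three ingredients of a stage and then prove them.

The definition of $\mathcal G_N$ gives

$$\mathcal G_1=B_q,\qquad \mathcal G_N\subset\mathcal G_{N'}\subset\frac N{N'}\,\mathcal G_N\quad(1\le N'\le N).\tag{2.1}$$

The norm $|\cdot|_N$ is unitarily invariant, and its subgradients lie in $\mathcal G_N$. By polarity, its unit ball is

$$\operatorname{conv}\big(N^{1/p}B_p\ \cup\ N^{1/2}B_2\ \cup\ Nn^{-1/2}B_1\big).\tag{2.2}$$

**Lemma 2.1** (Cutting rule)**.** *For each $N\ge1$ there is a deterministic rule choosing $Z_t$ from $G_1,\dots,G_{t-1}$ with the following property. If $\|G_t\|_{\mathsf S_q}=1$ for all $t$, then no $W$ with $|W|_N\le1$ satisfies*

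$$\langle G_t,Z_t-W\rangle\ge4\qquad\text{for all }1\le t\le8N.\tag{2.3}$$

In the next two lemmas, $F=f+H$, where $H$ is a known, finite, nonnegative convex function.

**Lemma 2.2** (Composite step)**.** *From any point $X$, two gradient queries to $f$ produce $X^+$ and $G\in\partial F(X^+)$ such that, with $\tau=\|X-X^+\|_{\mathsf S_p}$,*

$$\|G\|_{\mathsf S_q}\le3L\tau^{\kappa-1},\qquad\langle G,X-X^+\rangle\ge L\tau^\kappa.\tag{2.4}$$

**Lemma 2.3** (Gap halving)**.** *Suppose that $F$ has a minimizer in a known ball $\mathcal B=\{W:|W-W_0|_N\le\rho\}$ with $\rho>0$. Let $Y$ and $D$ be given, with*

$$F(Y)-\min F\le D,\qquad D\ge4NL(12\rho/N)^\kappa.\tag{2.5}$$

*Then at most $20N$ gradient queries produce $Y'$ with $F(Y')-\min F\le D/2$.*

### 2.1 Proofs of the one-stage ingredients

We use the following published facts. Here $\xi$ is an $m\times n$ matrix of independent standard Gaussians.

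- **Clarkson–McCarthy inequality** [3, 19]. For $2\le r<\infty$,
$$\big\|\tfrac{A+A'}2\big\|_{\mathsf S_r}^r+\big\|\tfrac{A-A'}2\big\|_{\mathsf S_r}^r\le\tfrac12\big(\|A\|_{\mathsf S_r}^r+\|A'\|_{\mathsf S_r}^r\big).$$
- **Grünbaum's inequality for log-concave densities** [16, Lemma 5.12]. Every halfspace containing the centroid has probability at least $1/e$.
- **Šidák's inequality** [25]. The standard Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.
- **The Wills functional bound** [27]. For a nonempty compact set $P$,
$$\mathbb E\exp\max_{V\in P}\big(\langle\xi,V\rangle-\tfrac12\|V\|_{\mathsf S_2}^2\big)\le\exp\mathbb E\max_{V\in P}\langle\xi,V\rangle.$$
- **The Gaussian spectral norm** [26, Theorem 7.3.1]. One has $\mathbb E\|\xi\|_{\mathsf S_\infty}\le\sqrt m+\sqrt n$.

*Proof of Lemma 2.1.* In each of the two cases below, one of the three balls in (2.2) is redundant.

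*Case $N\le n$.* Put $\Psi(A,B)=\|A\|_{\mathsf S_p}^p+\|B\|_{\mathsf S_2}^2$. Let $(A_t,B_t)$ minimize $\Psi$ subject to

$$\langle G_i,Z_i-A-B\rangle\ge4\qquad(i<t).$$

Let $\Psi_t$ be the minimum value and set $Z_t=A_t+B_t$. If the constraints are infeasible, set $Z_t=0$.

Suppose that $|W|_N\le1$ and (2.3) holds. The third ball in (2.2) lies inside the second, so $W=A+B$ with $\Psi(A,B)\le N$. This pair is feasible for every $t\le8N+1$, and hence $\Psi_t\le N$.

Since $\|G_t\|_{\mathsf S_2}\le\|G_t\|_{\mathsf S_q}=1$, the constraint added at time $t$ gives

$$\|A_t-A_{t+1}\|_{\mathsf S_p}+\|B_t-B_{t+1}\|_{\mathsf S_2}\ge4.$$

One of these distances is at least $2$. The midpoint of the two pairs is feasible at time $t$. The Clarkson–McCarthy inequality therefore gives $\Psi_t\le\frac12(\Psi_t+\Psi_{t+1})-1$. Thus $\Psi_{N+1}\ge2N$, a contradiction.

*Case $N>n$.* Let $P$ be the nuclear-norm ball of radius $N/\sqrt n$. Let $\nu$ be the measure with log-concave density

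$$(2\pi)^{-mn/2}\exp\big(-\tfrac12\operatorname{dist}_{\mathsf S_2}(X,P)^2\big).$$

Expanding the square shows that the total mass of $\nu$ is the left side of the Wills functional bound. It is therefore at most $\exp(Nn^{-1/2}\,\mathbb E\|\xi\|_{\mathsf S_\infty})\le e^{2N}$.

Let $Z_t$ be the centroid of $\nu$ restricted to $\mathcal C_t=\{X:\langle G_i,X-Z_i\rangle\le0\text{ for }i<t\}$. By Grünbaum's inequality, each $\mathcal C_t$ has positive mass, and

$$\nu(\mathcal C_{8N+1})\le(1-1/e)^{8N}e^{2N}.\tag{2.6}$$

Suppose that $|W|_N\le1$ and (2.3) holds. Since $N\ge m$, the first ball in (2.2) lies inside the second. Hence $W=V+A$ with $V\in P$ and $\|A\|_{\mathsf S_2}^2\le N$. The set $\mathcal C_{8N+1}$ contains $W+\mathcal S$, where

$$\mathcal S=\{X:|\langle G_t,X\rangle|\le4\text{ for all }t\le8N\}.$$

Using $\operatorname{dist}_{\mathsf S_2}(W+X,P)\le\|A+X\|_{\mathsf S_2}$ and the symmetry of $\mathcal S$, we obtain

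$$\nu(W+\mathcal S)\ge e^{-N/2}\,\mathbb E\big[\mathbf 1_{\mathcal S}(\xi)\cosh\langle A,\xi\rangle\big]\ge e^{-N/2}(15/16)^{8N}.$$

The last step uses Šidák's and Chebyshev's inequalities, with $\|G_t\|_{\mathsf S_2}\le1$. Since $(15/16)/(1-1/e)>e^{1/3}$, comparison with (2.6) gives $8N/3\le5N/2$, a contradiction. □

*Proof of Lemma 2.2.* Let $X^+$ be the minimizer of the coercive, strictly convex function

$$V\mapsto\langle\nabla f(X),V\rangle+H(V)+\frac{2L}\kappa\|X-V\|_{\mathsf S_p}^\kappa.$$

Let $J$ be the gradient of $\frac{2L}\kappa\|\cdot\|_{\mathsf S_p}^\kappa$ at $X-X^+$. Then $\|J\|_{\mathsf S_q}=2L\tau^{\kappa-1}$ and $\langle J,X-X^+\rangle=2L\tau^\kappa$. Optimality gives $J-\nabla f(X)\in\partial H(X^+)$. Hence

$$G=J+\nabla f(X^+)-\nabla f(X)\in\partial F(X^+).$$

By (1.1), $\|G-J\|_{\mathsf S_q}\le L\tau^{\kappa-1}$, which proves (2.4). □

*Proof of Lemma 2.3.* Translate and scale the cutting rule to $\mathcal B$, so that the margin in (2.3) becomes $4\rho$. Put $\theta=1/N$, and let $Z$ be the rule's current proposal.

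In each iteration, take a composite step from $X=(1-\theta)Y+\theta Z$. If $G=0$, return $X^+$. Otherwise proceed as follows.

- If $\langle G,Y-X^+\rangle\ge\theta D/4$, replace $Y$ by $X^+$. Call this a *descent*.
- If not, pass $G/\|G\|_{\mathsf S_q}$ to the rule and obtain a new $Z$. Call this a *cut*.

Stop after $2N$ descents or $8N$ cuts. This takes at most $20N$ queries. Each descent lowers $F(Y)$ by at least $\theta D/4$, so after $2N$ descents we may return $Y$.

Suppose instead that $8N$ cuts occur. At a cut, (2.4) gives

$$\theta\langle G,Z-X^+\rangle=\langle G,X-X^+\rangle-(1-\theta)\langle G,Y-X^+\rangle\ge L\tau^\kappa-\theta D/4.$$

If a point $W$ has $\langle G,X^+-W\rangle\ge D/2$, then (2.5) and the inequality $a^\kappa+b^\kappa\ge a^{\kappa-1}b$ imply

$$\theta\langle G,Z-W\rangle\ge L\tau^\kappa+L(12\rho\theta)^\kappa\ge12\rho\theta L\tau^{\kappa-1}\ge4\rho\theta\|G\|_{\mathsf S_q}.$$

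By Lemma 2.1, no $W\in\mathcal B$ does this at every cut. Indexing the cuts by $t$, we conclude that

$$\max_{W\in\mathcal B}\min_t\langle G_t,X_t^+-W\rangle\le D/2.$$

The minimax theorem gives convex weights $\lambda_t$ with $\sum_t\lambda_t\langle G_t,X_t^+-W\rangle\le D/2$ for all $W\in\mathcal B$. Such weights can be chosen from the transcript. Return $Y'=\sum_t\lambda_tX_t^+$. Convexity and the subgradient inequality, with $W$ a minimizer, prove the claim. □

## 3 Accumulative regularization with budget-dependent norms

The method has two phases. Budgets increase during the first, which lowers the objective. They decrease during the second, which converts the remaining gap into a gradient bound.

For now let $N=2^J$ and allow $O_\kappa(N)$ queries. Set

$$\kappa'=\frac\kappa{\kappa-1},\qquad K=\lceil4\kappa'\rceil,\qquad S=KJ,\qquad \bar D_i=4\cdot2^iL\,(12\rho N4^{-i})^\kappa\quad(0\le i\le J).$$

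For $0\le j\le S$, set

$$N_j=N2^{-\lfloor j/K\rfloor},\qquad D_j=2^{-j}\bar D_J,\qquad \eta_j=\Big(\frac{D_j}{4N_jL}\Big)^{1/\kappa},\qquad \rho_j=\frac{N_j\eta_j}{12},\qquad \alpha_j=48L\eta_j^{\kappa-1}.$$

These choices give

$$D_j=4N_jL(12\rho_j/N_j)^\kappa=\alpha_j\rho_j,\qquad \eta_0=12\rho/N,\qquad N_S=1.\tag{3.1}$$

**Two-phase method. Input:** $X_0,L,\rho,N,p,\kappa$.

1. Start at $X_0$. For $i=1,\dots,J$, apply Lemma 2.3 three times to $f$, with budget parameter $2^i$, center $X_0$, radius $\rho N2^{-i}$, and successively $D=8\bar D_i,\ 4\bar D_i,\ 2\bar D_i$. Call the last point $Y_0$.

2. Put $F_0=f$. For $j=0,\dots,S-1$, define
$$F_{j+1}(X)=F_j(X)+\alpha_j|X-Y_j|_{N_j}.$$
Apply Lemma 2.3 to $F_{j+1}$ from $Y_j$, with budget parameter $N_j$, center $Y_j$, radius $\rho_j$ and $D=D_j$. Call the result $Y_{j+1}$.

3. Take one composite step for $F_S$ from $Y_S$, and return its endpoint $\widehat X$.

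## 4 Proof of the upper bound

We check that each call to Lemma 2.3 is valid, sum the subgradients of the regularizers, and count queries.

**Lemma 4.1** (Gap invariant)**.** *Every call satisfies the hypotheses of Lemma 2.3, and $F_j(Y_j)-\min F_j\le D_j$ for $0\le j\le S$.*

*Proof.* By (2.1), $|X_0-X^*|_{2^i}\le\rho N2^{-i}$. The case $i=0$ and (1.1) give $f(X_0)-f^*\le L(\rho N)^\kappa\le\bar D_0$. Also $\bar D_{i-1}=2^{2\kappa-1}\bar D_i\le8\bar D_i$. By induction, the three calls at level $i$ are valid and leave a gap of at most $\bar D_i$. This proves the claim for $j=0$.

Assume the claim for some $j<S$. The function $F_{j+1}$ is coercive, and any minimizer $W$ satisfies

$$\min F_j+\alpha_j|W-Y_j|_{N_j}\le F_{j+1}(W)\le F_{j+1}(Y_j)=F_j(Y_j).$$

Hence $|W-Y_j|_{N_j}\le D_j/\alpha_j=\rho_j$ and $F_{j+1}(Y_j)-\min F_{j+1}\le D_j$. By (3.1), Lemma 2.3 applies and gives the claim for $j+1$. □

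*Proof of Theorem 1.2.* Let $G\in\partial F_S(\widehat X)$ come from the last composite step. Then

$$L\tau^\kappa\le\langle G,Y_S-\widehat X\rangle\le F_S(Y_S)-F_S(\widehat X)\le D_S=4L\eta_S^\kappa.$$

So $\|G\|_{\mathsf S_q}\le6L\eta_S^{\kappa-1}\le\alpha_S$, that is, $G\in\alpha_S\mathcal G_{N_S}$. Subtracting the subgradients of the regularizers and using (2.1) gives

$$\nabla f(\widehat X)\in\sum_{j=0}^S\alpha_j\mathcal G_{N_j}\subset\Big(\sum_{j=0}^S\alpha_j\frac N{N_j}\Big)\mathcal G_N.$$

The coefficients decay geometrically:

$$\alpha_j\frac N{N_j}=\alpha_0\,2^{-j/\kappa'}\Big(\frac N{N_j}\Big)^{1+1/\kappa'}\le\alpha_0\,2^{-j/\kappa'+2j/K}\le\alpha_0\,2^{-j/(2\kappa')}.$$

Since $\alpha_0=48L(12\rho/N)^{\kappa-1}$, the gradient bound in (1.5) follows.

Lemma 4.1 also gives $F_{j+1}(Y_{j+1})\le F_j(Y_j)+D_{j+1}$. Therefore

$$f(\widehat X)\le F_S(\widehat X)\le F_S(Y_S)\le f^*+2D_0,$$

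which is the objective bound.

The three steps use at most $120N$, $40KN$ and $2$ queries. The total is at most $QN$, where $Q=122+40K$.

It remains to meet an arbitrary budget $N$. If $N\ge Q$, run the method with the largest power of two $N'\le N/Q$ and radius $\rho N/N'$. Since $N/N'<2Q$, (2.1) shows that only $C_\kappa$ changes. If $N<Q$, return $X_0$. In that case (1.5) follows from (1.1), $\|X_0-X^*\|_{\mathsf S_p}\le N\rho$ and $B_q\subset N\mathcal G_N$. □

## 5 The hard family and proof of the lower bound

We first construct a random vector objective that is hard in dimension $64N$. We then embed its domain in matrix space and rescale.

### 5.1 A hidden grid point

For $o\in\mathbb R^M$, define

$$h_o(u)=\|u-o\|_\infty,\qquad\varphi_o(u)=\min_{v\in\mathbb R^M}\big\{h_o(v)+2\|u-v\|_p^2\big\}.\tag{5.1}$$

**Lemma 5.1** (Local smoothing)**.** *The function $\varphi_o$ is convex and differentiable, with minimum $\varphi_o(o)=0$. It has the following properties.*

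1. *For all $u,u'$, $\ \|\nabla\varphi_o(u)-\nabla\varphi_o(u')\|_q\le4p\|u-u'\|_p^{\kappa-1}$.*
2. *One has $\varphi_o\ge h_o-1/4$. If $h_o(u)>1/4$, then $\|\nabla\varphi_o(u)\|_1=1$.*
3. *Suppose that $I$ contains every $i$ with $|u_i-o_i|>h_o(u)-1$. Then $u$, $I$ and $(o_i)_{i\in I}$ determine $\varphi_o$ on $\{u':\|u'-u\|_\infty\le1/4\}$.*

*Proof.* Convexity and the minimum are immediate. Let $v$ attain (5.1), and let $g$ be the gradient of $2\|\cdot\|_p^2$ at $u-v$. Optimality gives $g\in\partial h_o(v)$. Hence

$$4\|u-v\|_p=\|g\|_q\le\|g\|_1\le1,$$

and $\|g\|_1=1$ unless $v=o$.

The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\ell_p$ [3]. Using the same $v$ at $u+e$ gives

$$\varphi_o(u+e)\le\varphi_o(u)+\langle g,e\rangle+2(p-1)\|e\|_p^2.$$

With convexity, this shows that $\nabla\varphi_o(u)=g$ and that the gradient is $4(p-1)$-Lipschitz from $\ell_p$ to $\ell_q$. Gradient differences also have norm at most $2$, so part 1 follows. Part 2 follows from $h_o(v)\ge h_o(u)-1/4$.

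For part 3, let $\|v-u\|_\infty\le1/2$. An index $i\notin I$ has $|v_i-o_i|\le h_o(u)-1/2$. An index attaining $h_o(u)$ lies in $I$ and has $|v_i-o_i|\ge h_o(u)-1/2$. So $h_o(v)=\max_{i\in I}|v_i-o_i|$ on this cube. The cube contains the minimizer in (5.1) for every $u'$ with $\|u'-u\|_\infty\le1/4$. □

**Lemma 5.2** (Hidden grid point)**.** *Let $M=64N$, and let $o$ be uniform on $\{1,\dots,4M\}^M$. Suppose that a query $u$ reveals $\varphi_o$ on the cube of radius $1/4$ about $u$. The output $\widehat u$ of any randomized $N$-query method satisfies $h_o(\widehat u)>M/2$ with probability at least $2/3$.*

*Proof.* Fix the method's random seed, and treat its output as query $N+1$. We simulate the queries by equality tests.

A *probe* of the cell $(i,a)$ asks whether $o_i=a$, and it is a *hit* if the answer is yes. Coordinate $i$ is *open* until it has been hit. A cell is *available* if it is unprobed and its coordinate is open.

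Given a query $u$, assign the cell $(i,a)$ the level $|u_i-a|$. If some coordinate is open, do the following, breaking ties in a fixed order.

- **Search.** Probe available cells in decreasing order of level until there is a hit. Let $\ell$ be its level.
- **Sweep.** Probe, one at a time, the cells that are still available and have level in $(\ell-1,\ell]$.

A sweep makes at most two probes per coordinate. Since $\ell\le h_o(u)$, no available cell has level above $h_o(u)-1$ afterwards. The closed coordinates thus form a set $I$ as in Lemma 5.1(3), and the probe history determines the answer to the query.

After all $N+1$ rounds, keep probing available cells in a fixed order until every coordinate is closed. Let $t_i\in\{1,\dots,4M\}$ be the total number of probes of coordinate $i$. The vector $(t_i)$ determines the outcome of every probe, so it determines the whole run and hence $o$. The map $o\mapsto(t_i)$ is therefore a bijection of the grid, and the $t_i$ are independent and uniform.

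Call a probe *early* if it is among the first $2M$ probes of its coordinate. The total number $A$ of early hits is binomial with parameters $M$ and $1/2$. By Chebyshev's inequality,

$$\mathbb P(A<M/4)\le4/M\le1/16.$$

Let $A'$ count the early hits made during the $N+1$ rounds. Each search contributes at most one. Given the probe history, $o$ is uniform on a product set, so an early probe hits with conditional probability at most $1/(2M)$. A sweep has at most $2M$ probes, so it contributes at most one early hit in expectation. Consequently,

$$\mathbb EA'\le2(N+1)\le M/16,\qquad \mathbb P(A'\ge M/4)\le1/4.$$

Suppose that $h_o(\widehat u)\le M/2$. After the last round, every available cell has level at most $M/2-1$. An open coordinate then has fewer than $M$ available cells, so it has been probed more than $3M$ times. No early hit remains to be made, and $A'=A$. This event has probability at most $1/16+1/4<1/3$. □

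### 5.2 Cubes in the images of unitarily invariant balls

The first lemma says that half the entries of a block can be prescribed while its spectral norm stays at the scale of a random sign matrix. The second assembles such blocks.

**Lemma 5.3** (Free entries)**.** *For $1\le a\le\ell$, there is a set $\Omega$ of at least $a\ell/2$ positions in an $a\times\ell$ matrix such that every assignment $\Omega\to[-1,1]$ extends to a matrix of spectral norm at most $8\sqrt\ell$.*

*Proof.* Take $1/4$-nets of the two unit spheres, of sizes at most $9^a$ and $9^\ell$. The spectral norm of a matrix is at most twice the maximum of its bilinear form over these nets. By Hoeffding's inequality, a uniform sign matrix has norm above $8\sqrt\ell$ with probability at most $9^{2\ell}e^{-8\ell}<1/2$.

The Sauer–Shelah lemma [24] states that a subset of $\{\pm1\}^D$ whose largest shattered coordinate set has size $v$ has at most $\sum_{i\le v}\binom Di$ elements. This sum is at most $2^{D-1}$ when $v<D/2$. Hence the sign matrices of norm at most $8\sqrt\ell$ realize every sign pattern on some set $\Omega$ of at least $a\ell/2$ positions. Convex combinations give all assignments in $[-1,1]^\Omega$. □

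**Lemma 5.4** (Cube embedding)**.** *Let $U$ be unitarily invariant and $1\le M\le2^{-10}mn$. There is a linear map $T:\mathbb R^{m\times n}\to\mathbb R^M$, depending only on the first $\lfloor n/2\rfloor$ columns, with $\|TX\|_p\le\|X\|_{\mathsf S_p}$ for all $X$. Every $u\in[-1,1]^M$ equals $TX$ for some $X$ supported on those columns with*

$$\|X\|_U\le2^{12}/w_M(U^*).$$

*Proof.* We use Ky Fan dominance [11, Section 3.5]: weak majorization of singular values implies the corresponding inequality in every unitarily invariant norm. We also use the following bound, valid because $p\ge2$:

$$\sum_{i,j}|X_{ij}|^p\le\sum_i\big((XX^\top)_{ii}\big)^{p/2}\le\|X\|_{\mathsf S_p}^p.\tag{5.2}$$

Put $w=w_M(U^*)$, $d=\lfloor n/6\rfloor$ and $k=\min\{m,d\}$. The hypothesis forces $n\ge32$. Hence $d\ge n/12$, $k\ge m/12$ and $kd\ge4M$.

Choose $Z\in B_U$ with $|Z|_M=w$. Split its ordered singular values into at most $12$ consecutive groups of size $k$, the last possibly shorter. The first group dominates each of the others, so it alone has $|\cdot|_M$-norm at least $w/12$. Rescaling it gives $z_1\ge\dots\ge z_k\ge0$ with

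$$|\operatorname{Diag}z|_M\ge36,\qquad\|\operatorname{Diag}z\|_U\le432/w.$$

It suffices to find preimages whose singular values are weakly majorized by $8z$.

Split $z$ into its entries $z'$ below $1$, its entries $z''$ in $[1,\sqrt d]$, and its entries $z'''$ above $\sqrt d$. By (1.4),

$$36\le M^{-1/p}\|z'\|_p+M^{-1/2}\|z''\|_2+\frac{\sqrt n}M\|z'''\|_1.$$

So the first term is at least $2$, or the second is at least $2$, or the third is at least $32$.

*Small singular values.* In the first case, $\sum_i(z_i')^p\ge2M$ and each summand is below $1$. Greedy grouping gives disjoint index sets $I_1,\dots,I_M$ with $1\le\|z_{I_t}\|_p^p<2$. Define

$$(TX)_t=\sum_{i\in I_t}\Big(\frac{z_i}{\|z_{I_t}\|_p}\Big)^{p-1}X_{ii}.$$

Hölder's inequality and (5.2) make $T$ a contraction. A preimage of $u$ has $X_{ii}=u_tz_i/\|z_{I_t}\|_p$ for $i\in I_t$ and zeros elsewhere. It satisfies $|X_{ii}|\le z_i$, as required.

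*Reduction of the other two cases.* We claim that there is a vector $y$ of length at most $k$, weakly majorized by $z$, with

$$1\le y_i\le\sqrt d,\qquad\sum_iy_i^2\ge4M.\tag{5.3}$$

In the second case, take $y=z''$.

In the third case, put $\sigma=\|z'''\|_1\ge32M/\sqrt n$. Let $y$ consist of $j=\min\{k,\lfloor\sigma/\sqrt d\rfloor\}$ copies of $\sqrt d$. For $t\le j$, the first $t$ entries of $z$ sum to at least $\min\{t\sqrt d,\sigma\}=t\sqrt d$. This proves weak majorization. Since $\sigma>\sqrt d$, we also have $jd\ge\min\{kd,\sigma\sqrt d/2\}\ge4M$.

*Packing the rows.* Given (5.3), let $\ell_i$ be the power of two with $\ell_i\le y_i^2<2\ell_i$. For each value $\ell$, split the $k_\ell$ rows with $\ell_i=\ell$ into $\lceil k_\ell/\ell\rceil$ groups of at most $\ell$ rows. Give each group its own $\ell$ columns. The resulting blocks share no rows or columns, and the number of columns used is at most

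$$\sum_\ell(k_\ell+\ell)\le k+2d\le\lfloor n/2\rfloor.$$

By Lemma 5.3, the blocks have at least $\frac12\sum_i\ell_i\ge\frac14\sum_iy_i^2\ge M$ free entries in total. Let $T$ read $M$ of them. It is a contraction by (5.2).

Given $u$, set any unused free entries to zero, complete each block by Lemma 5.3, and put zeros outside the blocks. An $a\times\ell$ block has $a$ singular values, each at most $8\sqrt\ell$, and $\sqrt\ell\le y_i$ for each of its $a$ rows. The singular values of the whole matrix are thus dominated by $8y$, and hence weakly majorized by $8z$. □

### 5.3 Coupling the two embeddings

*Proof of Theorem 1.3.* Let $M=64N$. Apply Lemma 5.4 to $U$ to obtain $T_1$. Apply it to $E^*$ and permute columns to obtain $T_2$, which uses only the last $\lfloor n/2\rfloor$ columns. Put

$$T=\tfrac12(T_1+T_2),\qquad\omega_U=2^{-19}w_N(U^*),\qquad\omega_E=2^{-19}w_N(E).$$

The map $T$ is a contraction from $\mathsf S_p$ to $\ell_p$. Each of $T_1,T_2$ vanishes on the preimages constructed for the other. Moreover, $w_M\ge w_N/64$ by (2.1). Therefore

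$$T(B_U)\supset\omega_U[-1,1]^M,\qquad T(B_{E^*})\supset\omega_E[-1,1]^M.\tag{5.4}$$

By duality, the second inclusion gives $\|T^*g\|_E\ge\omega_E\|g\|_1$ for all $g\in\mathbb R^M$.

Draw $o$ as in Lemma 5.2 and define

$$f_o(X)=a\,\varphi_o\big(b\,T(X-X_0)\big),\qquad b=\frac{4M}{\omega_UR},\qquad a=\frac{L}{4p\,b^\kappa}.$$

By Lemma 5.1(1), and because $T$ and $T^*$ are contractions, $f_o$ satisfies (1.1). Since $\|o\|_\infty\le4M$, the first inclusion in (5.4) gives $X^*$ with $bT(X^*-X_0)=o$ and $\|X^*-X_0\|_U\le R$. This point is a minimizer, with value zero.

A local query to $f_o$ at $X$ is simulated by the query $u=bT(X-X_0)$ of Lemma 5.2. With probability at least $2/3$, the image $\widehat u$ of the output has $h_o(\widehat u)>M/2$. On this event, Lemma 5.1(2) gives

$$\|\nabla f_o(\widehat X)\|_E\ge ab\,\omega_E=\frac L{4p}\Big(\frac{\omega_UR}{4M}\Big)^{\kappa-1}\omega_E,\qquad f_o(\widehat X)\ge\frac{aM}4=\frac{LM}{16p}\Big(\frac{\omega_UR}{4M}\Big)^\kappa.$$

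Substituting $M$, $\omega_U$ and $\omega_E$ proves the theorem. The constant is absolute because $1<\kappa\le2$. □

*Remark* 5.5 (The vector comparison). In $\ell_p^d$ with $d\ge64N$, let $T$ read the first $M$ coordinates. Then (5.4) holds for the $\ell_p$ radius and the $\ell_q$ target, with $\omega_U=\omega_E=M^{-1/p}$. The same proof gives the lower bound $(c/p)LR^{\kappa-1}N^{-(\kappa-1+\kappa/p)}$. Thus the conclusion of [1, Corollary 1.3] holds without its Assumption 6.1, and it holds for randomized methods as well.

## 6 Explicit rates and diagnostics

We evaluate (1.6) for the standard matrix norms, and then show that diagonal instances cannot account for the result.

### 6.1 Schatten and Ky Fan targets

*Proof of Corollary 1.4.* For an integer $j$ with $N/n\le j\le\mu$, let $G_j$ have $j$ nonzero singular values, all equal to $(jN)^{-1/2}$. Then $G_j\in\mathcal G_N$ and $\|G_j\|_{\mathsf S_s}=j^{1/s-1/2}N^{-1/2}$.

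Let $q\le s\le2$ and $G\in\mathcal G_N$. Interpolating between the first two constraints in (1.4) gives $\|G\|_{\mathsf S_s}\le N^{1/s-1}$. The second constraint alone gives $\|G\|_{\mathsf S_s}\le m^{1/s-1/2}N^{-1/2}$. The matrix $G_\mu$ attains the smaller bound, so

$$w_N(\mathsf S_s)=\mu^{1/s-1/2}N^{-1/2}.$$

For $s\le q$, norm conversion gives $w_N(\mathsf S_s)\le m^{1/s-1/q}w_N(\mathsf S_q)$. Equality is attained by a matrix with $m$ equal singular values and $\mathsf S_q$-norm $w_N(\mathsf S_q)$. This matrix belongs to $\mathcal G_N$, since its Frobenius norm is at most $N^{-1/2}$ and its spectral norm is at most $(mN)^{-1/2}\le\sqrt n/N$.

For $s\ge2$, interpolating between the Frobenius and spectral norms gives

$$w_N(\mathsf S_s)\le\max\{1,N/n\}^{1/s-1/2}N^{-1/2}.$$

The matrix $G_{\lceil N/n\rceil}$ attains this within a factor $\sqrt2$. Substitution in (1.6) proves (1.7).

For $s\ge q$, the bound $w_N(\mathsf S_s)\le N^{-\min\{1-1/s,1/2\}}$ holds for all $m,n,N$. Theorem 1.2 then gives the upper half of (1.8). The lower half is (1.7) with $m=n=256N$. □

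For the spectral target, the rate changes at the long side of the matrix and, when $p>2$, at the short side too. With $\kappa=2$ and $N\le2^{-16}mn$, the regimes are as follows.

| Budget | Order of $\mathrm{Err}_N(\mathsf S_p,\mathsf S_\infty)/(LR)$ |
|---|---|
| $N\le m$ | $N^{-3/2-1/p}$ |
| $m\le N\le n$ | $m^{1/2-1/p}N^{-2}$ |
| $n\le N$ | $m^{1/2-1/p}n^{1/2}N^{-5/2}$ |

Formula (1.6) is equally direct for the Ky Fan norm $E$ that sums the $k\le m$ largest singular values. Hölder's inequality, with equality for $k$ equal singular values, gives

$$w_N(E)=\min\big\{(k/N)^{1/p},\ (k/N)^{1/2},\ k\sqrt n/N\big\}.$$

### 6.2 Comparison with diagonal objectives

The factor $\sqrt n$ in (1.4) comes from the spectral norm of a Gaussian matrix. Its counterpart for diagonal matrices is only logarithmic.

**Proposition 6.1** (Diagonal objectives)**.** *Suppose that $f$ is convex, satisfies (1.1)–(1.2) with $U=\mathsf S_p$, and is known to have the form $f(X)=\bar f(\operatorname{diag}X)$. Then $N$ gradient queries suffice to find $\widehat X$ with*

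$$\|\nabla f(\widehat X)\|_{\mathsf S_\infty}\le C_\kappa\sqrt{\log(3m)}\;LR^{\kappa-1}N^{-1-(\kappa-1)(1+1/p)}.$$

*Proof.* As in Section 4, it is enough to use $O_\kappa(N)$ queries with $N$ a power of two. Run step 1 of the method with $\rho=RN^{-1/p}$. The diagonal of its output has gap at most $D_0$ for $\bar f$.

The function $\bar f$ satisfies the $\ell_p$ version of (1.1). Since $p\ge2$, it also satisfies the Euclidean version with the same $L$. Run steps 2 and 3 on Euclidean $\mathbb R^m$, using the bodies

$$\mathcal G_N'=\big\{g:\|g\|_2\le N^{-1/2},\ \|g\|_\infty\le\sqrt{\log(3m)}/N\big\}.$$

The analysis of these steps uses only (2.1) and Lemma 2.1 as properties of the bodies. The first holds, with $\mathcal G_1'$ the Euclidean ball. For the second, use the centroid rule for every $N$, taking $P$ to be the $\ell_1$ ball of radius $N/\sqrt{\log(3m)}$. Its proof is unchanged, because a standard Gaussian vector has $\mathbb E\|\xi\|_\infty\le2\sqrt{\log(3m)}$.

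The final gradient therefore lies in $C_\kappa L(\rho/N)^{\kappa-1}\mathcal G_N'$, which gives the bound. □

Take $\kappa=2$, $p>2$ and $m=n=256N$, with the spectral target. General objectives have error of order $LRN^{-3/2-1/p}$. Diagonal objectives have error $O(LRN^{-2-1/p}\sqrt{\log(2N)})$. Objectives that depend on one given row have error $O(LRN^{-2})$, by Theorem 1.2 with $m=1$. Both subclasses are polynomially easier than the full class.

In this example, the diagonal is a worst embedding for the radius, and a single row is a worst embedding for the target. The coupling in Section 5.3 makes a method pay for both.

## 7 Related work

We record the closest results and the sources of the techniques.

Small gradients in general norms were studied by Diakonikolas and Guzmán [7] and Kim et al. [12]. The rate (1.3) and its vector form are due to [1, 23], and Yang and Yang [28] give a parameter-free method for smooth objectives in $\ell_p$. These works use the dual of the smoothness norm as the target. Lowering the objective first and the gradient second is a standard layout; see [12, 23]. Accumulated regularization goes back to Allen-Zhu [2] and Lan, Ouyang and Zhang [14].

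Mismatched norms for the objective gap were the subject of Guzmán's question [9]. It was answered for $\ell_p/\ell_q$ pairs, up to logarithmic factors, in [5, 17, 18]; see also [15]. Lemma 2.3 adapts the coupling of descents and deep cuts in [17]. Its final averaging is an accuracy certificate in the sense of [21]. The second rule in Lemma 2.1 is a weighted form of the classical center-of-gravity method. The weight is the integrand of the Wills functional, whose role in Gaussian universal coding is developed by Mourtada [20].

Local smoothing of a maximum is due to Guzmán and Nemirovski [10], and [6] extends it to randomized methods in higher dimension. Randomized lower bounds in dimension proportional to the budget are known for nonsmooth problems [4] and for the Euclidean smooth objective gap [22]. Nonsmooth problems in operator-norm geometry are treated in [13]. The use of the Sauer–Shelah lemma to extract a cube follows Elton [8].

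To our knowledge, the characterization (1.6), the saturation in (1.8), and the separation in Section 6.2 are new.

## 8 Limitations and extensions

Four restrictions delimit the results.

- **Arithmetic cost.** Centroids and multicenter proximal points are computed exactly and are not charged. We prove no running-time or finite-precision bound.
- **Large budgets.** Theorem 1.2 holds for every $N$, but the lower bound requires $N\le2^{-16}mn$. The numerical constant has not been optimized.
- **Smoothness norms.** The radius and target norms are arbitrary unitarily invariant norms, while smoothness is measured in $\mathsf S_p$ with $2\le p<\infty$. The upper constant is independent of $p$, but the lower constant decays like $1/p$.
- **Known parameters.** The method uses $L,p,\kappa$ and a radius bound. It does not need the target norm.

## 9 Conclusion

For fixed $2\le p<\infty$ and $1<\kappa\le2$, and budgets $N\le2^{-16}mn$, the three inequalities defining $\mathcal G_N$ determine the minimax gradient error in every unitarily invariant norm, up to constants depending on $p,\kappa$. One deterministic exact-real method attains all these errors at once, and randomization does not improve their order. The dimension-free guarantee of [1] is optimal for the dual target. When $p>2$, weaker Schatten targets admit faster dimension-free rates, up to the Frobenius norm and no further.
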